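\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tO}{\widetilde O}
\newcommand{\bt}{{\bar\theta}}
\newcommand{\vio}{\operatorname{vio}}
\newcommand{\Fit}{\operatorname{Fit}}
\newcommand{\eb}{\epsilon_{\rm bias}}

\title{Fewer Rounds, Fewer Samples and a Last-Iterate Guarantee\\ for Federated Constrained Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated reinforcement learning with constraint heterogeneity, each of $N$ agents observes one cost of a constrained Markov decision process, and a single policy must respect all $N$ budgets. For smooth policy classes with $d$ parameters, Jin, Zhang and Zhang (2024) reach accuracy $\epsilon$, on average over the iterates, with $\tO(N^2\epsilon^{-2})$ communication rounds and $\tO(N^2d\epsilon^{-4})$ trajectories per agent. Under the conditions that their proof uses, we reduce these to $\tO(\epsilon^{-1})$ rounds and $\tO(d\epsilon^{-3})$ trajectories, with only logarithmic dependence on $N$. The guarantee holds with high probability for the last iterate, after $\tO(\epsilon^{-2})$ policy updates. No lower bound on the Fisher matrix is needed. If its eigenvalues happen to stay above $\mu$ during the run, the same algorithm uses $\tO(\mu^{-1/2})$ rounds and $\tO(d\mu^{-1/2}\epsilon^{-2})$ trajectories. The best earlier last-iterate bound that we know for general smooth classes is $\tO(\epsilon^{-4})$, for one agent and a non-degenerate Fisher matrix.
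\end{abstract}

\section{Introduction}
A learned policy must often meet requirements that are monitored by different parties. Each party can measure its own safety or fairness cost, but may be unwilling to release its data. Federated reinforcement learning (FedRL) asks such parties to train a common policy while their trajectories stay local.

Jin, Zhang and Zhang \cite{jin} formalized this situation as \emph{constraint heterogeneity}. The agents share the dynamics and the reward, and agent $i$ alone sees the $i$-th cost. Their algorithm FedNPG takes local primal-dual natural policy gradient (NPG) steps and averages the parameters every $E$ steps. After $T$ steps with $K$ samples each, their Theorem 4.1 bounds the expected reward gap of a random iterate by
\begin{equation}\label{eq:source}
\tO\left(\frac{|\mathcal A|EN}{\sqrt T(1-\gamma)^3}+\frac{\sqrt{\eb+d/K}}{(1-\gamma)^{3.5}}\right),
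\end{equation}
and it bounds the averaged constraint violation similarly. This bound grows polynomially with $N$ and shows no saving in communication from local steps. It also allows every individual iterate to be far from feasible.

We propose a different algorithm, FedShape. An agent's NPG direction is a $d$-dimensional fit of an advantage function, and an advantage function can replace the cost that produced it. So once the agents have sent their directions, one of them can optimize for all, on a single batch of data, until the parameter leaves a small ball. Rounds and samples are then governed by the \emph{length} of the optimization path. We choose the multipliers so that a penalized objective almost increases along this path. That property controls both the last iterate and the length.

Our contributions are the following.
\begin{itemize}
\item We prove that $\tO(\epsilon^{-1})$ rounds and $\tO(d\epsilon^{-3})$ trajectories per agent suffice, without the factors $N$ and $|\mathcal A|$ of \eqref{eq:source}. If the sampling distribution also covers a strictly feasible policy, the output violates no constraint.
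\item We obtain last-iterate convergence in $\tO(\epsilon^{-2})$ updates for general smooth policy classes, with an error floor of order $\sqrt{\eb}$. To our knowledge this is new even for one agent and one constraint.
\item We show that the path has polylogarithmic length in the Fisher metric. A well-conditioned run therefore uses polylogarithmically many rounds and $\tO(\epsilon^{-2})$ trajectories.
\end{itemize}

\section{Constrained Reinforcement Learning}
We first fix notation and review what is known for this problem.

\subsection{Constrained Markov decision processes}
Let $\mathcal S$ and $\mathcal A$ be finite, let $\rho$ be the initial distribution, and put $H=1/(1-\gamma)$. The reward $r$ and the costs $c_1,\dots,c_N$ take values in $[0,1]$, and the budgets are $d_i\in[0,H]$. For a function $g$ on $\mathcal S\times\mathcal A$, write $V_g^\pi$, $Q_g^\pi$ and $A_g^\pi=Q_g^\pi-V_g^\pi$ for its discounted value, action value and advantage. Let $\nu^\pi$ be the normalized discounted state-action occupancy measure from $\rho$, so that $J_g(\pi):=\E_\rho V_g^\pi=H\E_{\nu^\pi}g$. Occupancy measures of stationary policies form a convex set \cite{altman}.

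Define the \emph{signals} $g_0=r$ and $g_i=d_i/H-c_i$. They satisfy $|g_i|\le1$ and $|A^\pi_{g_i}|\le H$. With $J_i=J_{g_i}$ and $J=(J_0,\dots,J_N)$, the problem is
\[
\max_\pi J_0(\pi)\quad\text{s.t.}\quad J_i(\pi)=d_i-J_{c_i}(\pi)\ge0,\quad i=1,\dots,N.
\]
Let $\pi^*$ be a solution, and let $\vio(\pi)=\max_{i\ge1}(-J_i(\pi))_+$.

\subsection{Policy optimization methods}
For a class $\{\pi_\theta:\theta\in\R^d\}$ we write $\theta$ in place of $\pi_\theta$. The score is $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$ and the Fisher matrix is $F(\theta)=\E_{\nu^\theta}\psi_\theta\psi_\theta^\top$. NPG moves $\theta$ along a vector $w$ for which the \emph{critic} $w^\top\psi_\theta$ fits an advantage function \cite{agarwal}. Primal-dual NPG applies this to the Lagrangian and updates the multipliers by gradient descent \cite{ding}.

Assuming $F(\theta)\succeq\mu I$, Mondal and Aggarwal obtained $\tO(\epsilon^{-2})$ samples for the average iterate \cite{ma1} and $\tO(\epsilon^{-4})$ for the last iterate \cite{ma2}. The latter result needs approximation error $O(\epsilon^6)$. For log-linear policies, Lu et al.\ \cite{lu} obtained a last-iterate guarantee after $\tO(\epsilon^{-3.5})$ updates, with approximation error $O(\epsilon^4)$. Zeng, Doan and Romberg \cite{zeng} treated a decentralized tabular problem, with rate $O(N^{5/4}/\sqrt T)$ for exact gradients. Faster rates are known for centralized tabular problems \cite{liu,gladin}, and we do not improve those.

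\section{Federated Reinforcement Learning with constraint heterogeneity}
As in \cite{jin}, every agent can sample the common dynamics and observe $r$, while only agent $i$ observes $(c_i,d_i)$. Trajectories are never exchanged. We call agent $1$ the \emph{leader}.

\subsection{Surrogate signals from local critics}
Fix a parameter $\bt$, the \emph{anchor}. Replacing $g_i$ by $A^\bt_{g_i}$ is potential-based shaping \cite{ng}. It preserves the advantage function of every policy and shifts $J_i$ by a constant. Hence a vector $v_i$ with $v_i^\top\psi_\bt\approx A^\bt_{g_i}$ defines a \emph{surrogate}
\[
\hat g_i=v_i^\top\psi_\bt ,
\]
which the leader can evaluate on its own trajectories. Agent $i$ only has to send $v_i$.

\subsection{Multipliers from tracked values}
Let $\epsilon\in(0,1]$ be the target accuracy, and let $\xi\le H$ be the Slater margin of Assumption~\ref{a:slater} below. Set
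\[
\omega=\frac{\xi}{4H},\qquad \alpha=\frac{\omega\epsilon}{9},\qquad \zeta=12\alpha,\qquad \tau=\frac{\alpha}{\log(N+1)},
\]
and define on $\R^{N+1}$ the function
\[
f(y)=\omega y_0-\frac\tau2\log\Big(1+\sum_{i=1}^N e^{(\zeta-y_i)/\tau}\Big).
\]
This is an exact penalty, smoothed as in \cite{nesterov}, with budgets tightened by $\zeta$ as in \cite{bai}. Penalties for constrained policy optimization also appear in \cite{lual,wolf}, and softmax weights over clients appear in \cite{luo}.

The leader keeps an estimate $Y_t$ of $J(\theta_t)$ and uses the multipliers $\lambda_t=\nabla f(Y_t)$. It updates $Y_t$ by estimated increments, in the manner of recursive variance reduction \cite{sarah}. It never resets $Y_t$, because each reset could lower $f(Y_t)$ and our analysis needs this quantity to be almost monotone.

\subsection{Triggered communication}
A new round begins only when the iterate has moved far enough from the anchor. Algorithm~\ref{alg} gives the procedure. Its estimators and parameters are defined in the next section. In a round, each agent other than the leader receives $d$ numbers and sends at most $d+1$.

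\begin{algorithm}[h]
\caption{FedShape}\label{alg}
\begin{algorithmic}
\FOR{$t=0,\dots,T-1$}
\IF{$t=0$ or $\|\theta_t-\bt\|>1/(LM)$}
\STATE The leader broadcasts the new anchor $\bt=\theta_t$.
\STATE Every agent draws a fresh batch under $\pi_\bt$.
\STATE Agent $i$ sends $v_i=\Fit(g_i,\bt)$. If $t=0$, it also sends $Y_{0,i}=\hat J_{g_i}(\theta_0)$.
\STATE The leader computes the same for $g_0$, and sets $\hat g_i=v_i^\top\psi_\bt$ for $0\le i\le N$.
\ENDIF
\STATE Using only its own batch, the leader computes
\STATE \qquad $\lambda_t=\nabla f(Y_t)$,\quad $w_t=\Fit\big(\sum_{i=0}^N\lambda_{t,i}\hat g_i,\ \theta_t\big)$,\quad $\theta_{t+1}=\theta_t+\eta w_t$,
\STATE \qquad $Y_{t+1,i}=Y_{t,i}+\hat J_{\hat g_i}(\theta_{t+1})-\hat J_{\hat g_i}(\theta_t)$ for $0\le i\le N$.
\ENDFOR
\STATE \textbf{Return} $\pi_{\theta_T}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
We now complete the description of FedShape and state its guarantees.

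\subsection{The estimators of FedShape}
Fix a state distribution $\rho_0$ and a number $p\in[0,1/2]$. The \emph{sampler} for $\theta$ draws $s_0\sim\rho_0$ and $a_0\sim(1-p)\pi_\theta(\cdot|s_0)+p\,\mathrm{Unif}(\mathcal A)$, and then follows $\pi_\theta$. Write $x_h=(s_h,a_h)$ and
\[
m_\theta=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathrm{Law}(x_h).
\]
The choice $(\rho_0,p)=(\rho,0)$ gives $m_\theta=\nu^\theta$, which is the on-policy sampling of \cite{jin}.

A \emph{batch} consists of $K$ rollouts and $K$ probes, all independent. A \emph{rollout} is a trajectory $x_0,\dots,x_{M-1}$ of the policy from $\rho$. A \emph{probe} is a truncated version of the usual advantage sample \cite{agarwal}:
\begin{enumerate}
\item Draw $h$ with $\Pr(h=k)=(1-\gamma)\gamma^k$. If $h\ge M$, the probe is void. Otherwise run the sampler until it chooses $x=(s_h,a_h)$.
\item Draw a fair sign $\varsigma$. If $\varsigma=1$, put $x'_0=x$. If $\varsigma=-1$, put $x_0'=(s_h,a')$ with a fresh action $a'$ from the policy.
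\item Follow the policy from $x'_0$ to $x'_{M-1}$. For a function $g$, put $y_g=2\varsigma\sum_{k<M}\gamma^kg(x'_k)$.
\end{enumerate}

Batches are drawn under $\bt$, and $\hat\E$ denotes an average over the batch. Let $\varrho^\theta$ be the likelihood ratio of a probe under $\theta$ against $\bt$. Let $\varrho_h^\theta$ be that of the prefix $x_0,\dots,x_h$ of a rollout. Both are products of known ratios of action probabilities. Define
\[
\Fit(g,\theta)\in\arg\min_{\|w\|\le W}\hat\E\big[\varrho^\theta\,(w^\top\psi_\theta(x)-y_g)^2\big],
\qquad
\hat J_g(\theta)=\hat\E\sum_{h<M}\gamma^h\varrho_h^\theta\, g(x_h),
\]
where void probes contribute zero.

\subsection{Technical assumptions}
The constants $L,\beta,D,W,\kappa$ below are all taken to be at least $1$.

\begin{asmp}[Smooth policy class]\label{a:smooth}
For all $(s,a)$, the map $\theta\mapsto\psi_\theta(s,a)$ is $\beta$-Lipschitz and has norm at most $L$. Also $\pi_{\theta_0}(a|s)\ge e^{-D}$.
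\end{asmp}

\begin{asmp}[Slater's condition]\label{a:slater}
Some policy $\tilde\pi$ has $J_i(\tilde\pi)\ge\xi>0$ for all $i\ge1$.
\end{asmp}

\begin{asmp}[Approximation error]\label{a:bias}
At each iterate $\theta$ and for each $0\le i\le N$, some $w$ with $\|w\|\le W$ satisfies $\E_{m_\theta}(A^\theta_{g_i}-w^\top\psi_\theta)^2\le\eb$.
\end{asmp}

\begin{asmp}[Coverage]\label{a:cover}
At each iterate $\theta$, we have $\nu^{\pi^*}\le\kappa m_\theta$ and $\nu^\theta\le\kappa m_\theta$.
\end{asmp}

For on-policy sampling, the first three assumptions correspond to Assumptions 4.1--4.3, 4.5, 4.6 and 4.8 of \cite{jin}, where the approximation conditions are likewise imposed along the run. A uniform initial policy allows $D=1+\log|\mathcal A|$. We do not need their assumption that the class is dense in the set of all policies.

Coverage is not listed in \cite{jin}, but it is used there. Let $\nu_0$ be uniform on $\mathcal S\times\mathcal A$ and $\kappa_0=\|\nu^{\pi^*}/\nu_0\|_\infty$. The proof of their Lemma E.3 uses $\nu^{\pi^*}\le H\kappa_0\nu^\theta$, and \eqref{eq:source} hides $\kappa_0$. For on-policy sampling, that inequality is Assumption~\ref{a:cover} with $\kappa=H\kappa_0$.

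With uniform $\rho_0$ and $p=1/2$, Assumption~\ref{a:cover} holds automatically at every $\theta$, with $\kappa=2H\kappa_0$. Indeed, $m_\theta\ge\nu_0/(2H)$ gives its first part. The bound $\rho(s)\le H\sum_a\nu^{\pi^*}(s,a)\le H\kappa_0\rho_0(s)$ gives its second part. Assumption~\ref{a:bias} holds with $\eb=0$ for tabular softmax policies. The same is true for log-linear policies whose action values are linear in the features with bounded coefficients.

\subsection{Main results and discussions}
Let $c_\star$ be a sufficiently small absolute constant, and then let $C_\star$ be a sufficiently large one. Put $B=H+LW$ and
\begin{equation}\label{eq:par}
\begin{gathered}
\iota=C_\star\log\frac{2dNB\beta\kappa D}{\alpha\delta},\qquad M=\lceil H\iota\rceil,\qquad
\sigma=\frac{\alpha}{20H\sqrt D},\qquad b=\frac{c_\star\sigma}{\sqrt{\kappa HM}},\\
K=\Big\lceil\frac{B^2d\iota}{b^2}\Big\rceil,\qquad
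\eta=\frac{\sigma}{(\beta+L^2)W^2+2HMLW},\qquad T=\Big\lceil\frac{HD}{\alpha\eta}\Big\rceil .
\end{gathered}
\end{equation}
In our bounds, $\tO$ hides powers of $\iota$ and $D$. The proofs are in Appendix~\ref{app:proofs}.

\begin{thm}\label{thm:main}
Let Assumptions \ref{a:smooth}--\ref{a:cover} hold and let $\epsilon,\delta\in(0,1]$. Suppose $\eb\le b^2$, which means that $\epsilon$ exceeds a floor of size $\tO(H^3\sqrt{\kappa\eb}/\xi)$. With probability at least $1-\delta$, FedShape satisfies the following.
\begin{enumerate}
\item[(a)] $J_r(\pi^*)-J_r(\theta_T)\le\epsilon$, and $J_{c_i}(\theta_T)-d_i\le\xi\epsilon/(3H)\le\epsilon$ for every $i$.
\item[(b)] If also $\nu^{\tilde\pi}\le\kappa m_\theta$ at each iterate, then $J_{c_i}(\theta_T)\le d_i$ for every $i$.
\item[(c)] Let $\mu\ge0$ be the smallest eigenvalue among $F(\theta_0),\dots,F(\theta_{T-1})$. The number of rounds is
\[
R=\tO\left(LH\min\Big\{\frac{WH^2}{\xi\epsilon},\ \frac1{\sqrt\mu}\Big\}\right).
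\]
\end{enumerate}
Each agent draws at most $2KR$ trajectories of length at most $2M$, and the leader makes $T$ updates, where
\[
K=\tO\Big(\frac{\kappa dB^2H^6}{\xi^2\epsilon^2}\Big),\qquad
T=\tO\Big(\frac{H^4\big((\beta+L^2)W^2+H^2LW\big)}{\xi^2\epsilon^2}\Big).
\]
\end{thm}

The works \cite{ma1,ma2} replace Assumptions \ref{a:bias} and \ref{a:cover} by Fisher non-degeneracy and a bound on the transferred error. For a direct comparison, we also treat that setting. One agent now sees all signals and samples on-policy. It runs Algorithm~\ref{alg} with $\hat g_i=g_i$ and $w_t=\sum_i\lambda_{t,i}\Fit(g_i,\theta_t)$.

\begin{thm}\label{thm:single}
Let Assumptions \ref{a:smooth} and \ref{a:slater} hold, and let $\epsilon,\delta,\mu\in(0,1]$. Suppose that at each iterate $\theta$,
\[
F(\theta)\succeq\mu I\qquad\text{and}\qquad \E_{\nu^{\pi^*}}(A_g^\theta-w_g^\top\psi_\theta)^2\le\epsilon_{\rm tr}
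\]
for all $g=r-\sum_il_ic_i$ with $l\ge0$ and $\|l\|_1\le2H/\xi$. Here $w_g=F(\theta)^{-1}\E_{\nu^\theta}[A_g^\theta\psi_\theta]$. Use \eqref{eq:par} with $W=H/\sqrt\mu$ and $\kappa=L^2/\mu$. If $\epsilon\ge360H\sqrt{D\epsilon_{\rm tr}}$, then with probability at least $1-\delta$ conclusion (a) above holds, and the number of trajectories is $\tO(dL^5H^9\mu^{-5/2}\xi^{-2}\epsilon^{-2})$.
\end{thm}

\noindent\textbf{\textit{Remark} 1:}
Treat $L,\beta,W,\xi,\kappa_0$ as constants, as \eqref{eq:source} does, so that $\kappa=O(H)$. The best choice in \eqref{eq:source} is $E=1$. It gives $\tO(|\mathcal A|^2N^2H^6\epsilon^{-2})$ rounds and $\tO(|\mathcal A|^2N^2dH^{13}\epsilon^{-4})$ trajectories per agent. Even with $\mu=0$, Theorem~\ref{thm:main} gives $\tO(H^3\epsilon^{-1})$ and $\tO(dH^{12}\epsilon^{-3})$. The error floors agree up to logarithms: $H^{3.5}\sqrt{\eb}$ for the reward and $H^{2.5}\sqrt{\eb}$ for a constraint. The bound in \cite{jin} is also stated for the sum of the $N$ averaged violations. Our part (a) bounds each violation separately, and part (b) makes the sum zero.

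\medskip
\noindent\textbf{\textit{Remark} 2:}
The table shows the dependence on $\epsilon$ and $N$, up to logarithms. FND stands for Fisher non-degeneracy with $\mu$ fixed. The last column is the squared approximation error that is tolerated at accuracy $\epsilon$, in each paper's own sense.
\begin{center}\small
\begin{tabular}{lllcccc}
\toprule
&Policy class&Iterate&Updates&Rounds&Samples&Error\\
\midrule
\cite{jin}&smooth&average&$N^2\epsilon^{-2}$&$N^2\epsilon^{-2}$&$N^2\epsilon^{-4}$&$\epsilon^2$\\
\cite{ma1}&smooth, FND&average&$\epsilon^{-2}$&--&$\epsilon^{-2}$&$\epsilon^2$\\
\cite{ma2}&smooth, FND&last&$\epsilon^{-4}$&--&$\epsilon^{-4}$&$\epsilon^6$\\
\cite{lu}&log-linear&last&$\epsilon^{-3.5}$&--&--&$\epsilon^4$\\
\midrule
Theorem \ref{thm:main}&smooth&last&$\epsilon^{-2}$&$\epsilon^{-1}$&$\epsilon^{-3}$&$\epsilon^2$\\
Theorems \ref{thm:main}, \ref{thm:single}&smooth, FND&last&$\epsilon^{-2}$&$1$&$\epsilon^{-2}$&$\epsilon^2$\\
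\bottomrule
\end{tabular}
\end{center}
The papers \cite{ma1,ma2,lu} concern one agent, and only their dependence on $\epsilon$ is shown. The bound of \cite{ma1} has a smaller power of $H$ than ours. The analysis in \cite{lu} uses a coreset of features rather than Assumption~\ref{a:cover}.

\medskip
\noindent\textbf{\textit{Remark} 3:}
Naskar et al.\ \cite{naskar} showed, for unconstrained problems, that imposing FND and a transferred error bound at \emph{every} parameter puts every policy within the error floor. They obtain $\tO(\epsilon^{-2})$ samples for a random iterate by assuming instead that an exploratory regression matrix is well conditioned. Theorem~\ref{thm:main} assumes neither kind of conditioning. Its $\mu$ is a property of the realized run and is not an input. It may shrink with $\epsilon$: for example, $\mu\asymp\epsilon$ gives $\tO(\epsilon^{-1/2})$ rounds.

\medskip
\noindent\textbf{\textit{Remark} 4:}
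It is not necessary to know $\eb$. Run the algorithm with targets $1,1/2,1/4,\dots,\epsilon$, and let the agents estimate $J$ at each output to accuracy $\omega\epsilon$. Keep the output with the largest estimate of $\omega J_0-\vio/2$. By \eqref{eq:pen} and \eqref{eq:final} below, its reward gap and violation are $O(\epsilon')$, where $\epsilon'$ is the smallest target above the floor. This costs only logarithmic factors.

\section{Conclusion}
Using local critics as shaped signals ties the cost of federated constrained learning to the length of the NPG path. With multipliers computed from tracked values, this gives a last-iterate guarantee in $\tO(\min\{\epsilon^{-1},\mu^{-1/2}\})$ rounds, each using $\tO(d\epsilon^{-2})$ trajectories per agent. We have not optimized the powers of $H$, and we prove no lower bound. Whether $\tO(\epsilon^{-2})$ trajectories suffice without any conditioning is left open.

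\appendix
\section{Notations in the Proofs}
We write $\|\cdot\|_m$ and $\langle\cdot,\cdot\rangle_m$ for the norm and inner product of $L^2(m)$. Let $\Pi_\theta$ be the projection in $L^2(m_\theta)$ onto the convex set $\{w^\top\psi_\theta:\|w\|\le W\}$. Abbreviate $\pi_t=\pi_{\theta_t}$, $m_t=m_{\theta_t}$, $\nu_t=\nu^{\theta_t}$ and $J^t=J(\theta_t)$, and set
\[
A_t=\sum_{i=0}^N\lambda_{t,i}A^{\theta_t}_{g_i},\qquad u_t=w_t^\top\psi_{\theta_t},\qquad
z_t=\frac1\eta\Big(\frac{\pi_{t+1}}{\pi_t}-1\Big),\qquad q_t=\|z_t\|_{\nu_t}.
\]

The symbol $\lesssim$ hides absolute constants that do not depend on $c_\star$ or $C_\star$. Call a number \emph{moderate} if it is bounded by a fixed polynomial in $d,N,B,\beta,M,K,T,1/\eta,1/b,1/\delta$. Each of these is at most a fixed power of $\iota e^{\iota/C_\star}/c_\star$. Given $c_\star$, we take $C_\star$ so large that each of the finitely many moderate expressions used below is at most $e^\iota$. Since $\gamma^M\le e^{-\iota}$, this gives in particular
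\begin{equation}\label{eq:small}
\gamma^M\le\min\Big\{\frac1K,\frac{\eta b^2}{B^2HM}\Big\},\qquad 1+\log T\le\iota,\qquad 6NTe^{-\iota}\le\delta .
\end{equation}
From \eqref{eq:par} and $\log(N+1)\le\iota$ we also have
\begin{equation}\label{eq:eta}
\eta(\beta+L^2)W^2\le\sigma,\qquad 2\eta H^2LW\le\sigma,\qquad \eta LWM\le\tfrac12,\qquad \eta\le\frac{\tau}{8H^3}.
\end{equation}

For an anchor $\bt$, let $\mathcal B=\{\theta:\|\theta-\bt\|\le2/(LM)\}$. At step $t$, both $\theta_t$ and $\theta_{t+1}$ lie in $\mathcal B$ for the current anchor. Every log action probability, including that of the sampler's first action, is $L$-Lipschitz in $\theta$. Hence
\begin{equation}\label{eq:ratio}
\text{for $\theta\in\mathcal B$, every likelihood ratio against $\bt$ of at most $2M$ actions is at most $e^4$.}
\end{equation}

An \emph{admissible family} $\mathcal G$ is one of two things. It is either a single signal $\{g_i\}$, in which case we put $G=1$, or the set $\{v^\top\psi_\bt:\|v\|\le W\}$, in which case we put $G=LW$. In both cases $|g|\le G\le B$ for $g\in\mathcal G$.

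\section{Auxiliary Lemmas}
\begin{lem}[Performance difference \cite{kl}]\label{l:pd}
For all $g,\pi,\pi'$ and any initial distribution, $J_g(\pi)-J_g(\pi')=H\E_{\nu^\pi}A_g^{\pi'}$.
\end{lem}

\begin{lem}[Shaping \cite{ng}]\label{l:shape}
If $\bar g=A_g^\bt$, then $A^\pi_{\bar g}=A^\pi_g$ and $J_{\bar g}(\pi)=J_g(\pi)-J_g(\bt)$ for every $\pi$.
\end{lem}
\begin{proof}
We have $\bar g(s,a)=g(s,a)+\gamma\E[V_g^\bt(s')\mid s,a]-V_g^\bt(s)$. The discounted sum telescopes, so $Q^\pi_{\bar g}(s,a)=Q_g^\pi(s,a)-V_g^\bt(s)$. Both claims follow.
\end{proof}

\begin{lem}[The penalty]\label{l:pen}
Put $f^*=\omega J_0(\pi^*)$. Let $\pi^\circ$ be a policy with occupancy measure $(1-\zeta/\xi)\nu^{\pi^*}+(\zeta/\xi)\nu^{\tilde\pi}$.
\begin{enumerate}
\item[(a)] The function $f$ is concave, with $\nabla f\ge0$ and $\|\nabla f\|_1\le1$. Moreover,
\[f(y')\ge f(y)+\nabla f(y)^\top(y'-y)-\|y'-y\|_\infty^2/(4\tau).\]
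\item[(b)] Every policy satisfies
\begin{equation}\label{eq:pen}
f(J(\pi))\le\omega J_0(\pi)-\vio(\pi)/2\le f^*-\vio(\pi)/4 .
\end{equation}
If $\vio(\pi)>0$, then $f(J(\pi))\le f^*-6\alpha-\vio(\pi)/4$.
\item[(c)] $f(J(\pi^*))\ge f^*-7\alpha$ and $f(J(\pi^\circ))\ge f^*-4\alpha$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The first coordinate of $\nabla f$ is $\omega\le1/4$. The others are nonnegative and sum to at most $1/2$. The form $-v^\top\nabla^2f\,v$ equals $1/(2\tau)$ times the variance of $(0,v_1,\dots,v_N)$ under the softmax weights. It therefore lies in $[0,\|v\|_\infty^2/(2\tau)]$.

(b) Let $v=\vio(\pi)$. Mixing $\nu^\pi$ with $\nu^{\tilde\pi}$, with weight $v/(v+\xi)$ on the latter, gives a feasible policy. Hence $J_0(\pi^*)\ge J_0(\pi)-Hv/\xi$, that is, $\omega J_0(\pi)\le f^*+v/4$. The term subtracted in $f(J(\pi))$ is nonnegative, and it is at least $(\zeta+v)/2=6\alpha+v/2$ when $v>0$. All claims follow.

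(c) At $\pi^*$ the subtracted term is at most $\zeta/2+\frac\tau2\log(N+1)\le7\alpha$. The policy $\pi^\circ$ exists because $\zeta/\xi=\epsilon/(3H)<1$. It has $J_i(\pi^\circ)\ge\zeta$ for $i\ge1$, so its subtracted term is at most $\alpha$. Finally, $\omega J_0(\pi^\circ)\ge f^*-\omega H\zeta/\xi=f^*-3\alpha$.
\end{proof}

\begin{lem}[Uniform Bernstein inequality]\label{l:bern}
Let $\{X_u\}$ be functions of one sample, indexed by a subset of $\R^{4d}$ of moderate diameter. Suppose that $X_u$ is Lipschitz in $u$ with a moderate constant, and that $|X_u|\le a$ with $1/a$ moderate. For $K$ independent samples, with probability at least $1-e^{-\iota}$, every $u$ satisfies
\[
|\hat\E X_u-\E X_u|\lesssim\sqrt{\E X_u^2\cdot d\iota/K}+a\,d\iota/K .
\]
\end{lem}
\begin{proof}
There is a net of log-cardinality $\lesssim d\iota$ that approximates each $X_u$ uniformly to within $a/K$. Apply Bernstein's inequality and a union bound on the net. Passing from a net point to $u$ changes each of $\hat\E X$, $\E X$ and $(\E X^2)^{1/2}$ by at most $a/K$.
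\end{proof}

\section{Omitted Proofs}\label{app:proofs}
The first two lemmas concern one batch, conditionally on its anchor. They hold uniformly in the parameters, so they apply to iterates computed from that same batch. For earlier analyses of trajectory reuse, see \cite{lin,monte}.

\begin{lem}\label{l:fit}
Let $\mathcal G$ be admissible. With probability at least $1-e^{-\iota}$, for all $\theta\in\mathcal B$ and $g\in\mathcal G$,
\[
\|\Fit(g,\theta)^\top\psi_\theta-\Pi_\theta A_g^\theta\|_{m_\theta}\lesssim(HG+LW)\sqrt{d\iota/K}.
\]
The right side is $\lesssim b$ for a single signal and $\lesssim Hb$ for the family of surrogates.
\end{lem}
\begin{proof}
Put $B'=HG+LW$. For $\|w\|,\|w'\|\le W$ write $u=w^\top\psi_\theta$ and $u'=w'^\top\psi_\theta$. Consider
\[
X=\mathbf 1\{h<M\}\,\varrho^\theta\,(u(x)-u'(x))\,(u(x)+u'(x)-2y_g),
\]
the difference of the two weighted losses. By \eqref{eq:ratio}, $|X|\lesssim B'^2$. Also $X$ is Lipschitz in $(\theta,w,w')$ and in the coefficient vector of $g$, with a moderate constant.

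Under $\theta$, the law of $x$ on $\{h<M\}$ is $m_\theta$ minus a measure of mass $\gamma^M$. The conditional mean of $y_g$ given $(h,x)$ is within $2HG\gamma^M$ of $A_g^\theta(x)$. A change of measure therefore gives
\[
\E X^2\lesssim B'^2\|u-u'\|_{m_\theta}^2,\qquad
\E X=\|u-A_g^\theta\|_{m_\theta}^2-\|u'-A_g^\theta\|_{m_\theta}^2+O(B'^2\gamma^M).
\]
On the event of Lemma~\ref{l:bern}, take $w=\Fit(g,\theta)$ and $u'=\Pi_\theta A_g^\theta$, and put $n=\|u-u'\|_{m_\theta}$. Then $\hat\E X\le0$. Because $u'$ is a projection onto a convex set, the difference of squared norms above is at least $n^2$. Using $\gamma^M\le1/K$, we get
\[
n^2\lesssim B'n\sqrt{d\iota/K}+B'^2d\iota/K .
\]
This proves the bound. The last sentence of the lemma follows from $\sqrt{d\iota/K}\le b/B$.
\end{proof}

\begin{lem}\label{l:inc}
For $\theta,\theta'\in\mathcal B$ with $\|\theta'-\theta\|\le\eta W$, put $z=(\pi_{\theta'}/\pi_\theta-1)/\eta$ and $q=\|z\|_{\nu^\theta}$. Let $I_g=J_g^M(\theta')-J^M_g(\theta)$, where $J^M_g$ is the value truncated to $M$ steps.
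\begin{enumerate}
\item[(a)] Every function $\phi$ satisfies $|I_\phi|\lesssim\eta H^{3/2}q\,\|\phi\|_{\nu^\bt}$.
\item[(b)] Let $\mathcal G$ be admissible. With probability at least $1-e^{-\iota}$, for all such $\theta,\theta'$ and all $g\in\mathcal G$,
\[
|\hat J_g(\theta')-\hat J_g(\theta)-I_g|\lesssim\eta H^{3/2}qb+\eta H^2b^2 .
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $\E_\theta$ refer to a rollout of $\pi_\theta$, and put $U_h=\prod_{k\le h}(1+\eta z(x_k))$ with $U_{-1}=1$. By \eqref{eq:eta}, $|U_h-1|\le2(h+1)\eta LW\le1$ for $h<M$. Since $\sum_a\pi_\theta(a|s)z(s,a)=0$, the sequence $U_h$ is a martingale under $\E_\theta$, with increments $\eta U_{h-1}z(x_h)$. Hence
\begin{equation}\label{eq:mart}
\sum_{h<M}\gamma^h\E_\theta(U_h-1)^2\le4\eta^2\sum_{h<M}\gamma^h\sum_{k\le h}\E_\theta z(x_k)^2\le4\eta^2H^2q^2 .
\end{equation}

(a) We have $I_\phi=\sum_{h<M}\gamma^h\E_\theta[(U_h-1)\phi(x_h)]$. By \eqref{eq:ratio}, $\sum_{h<M}\gamma^h\E_\theta\phi(x_h)^2\lesssim H\|\phi\|^2_{\nu^\bt}$. Now apply Cauchy--Schwarz and \eqref{eq:mart}.

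(b) The difference $\hat J_g(\theta')-\hat J_g(\theta)$ is the batch average of
\[
X=\sum_{h<M}\gamma^h\varrho^\theta_h(U_h-1)g(x_h),
\]
whose mean under $\bt$ is $I_g$. By \eqref{eq:ratio}, $|X|\lesssim\eta H^2LWG\le\eta H^2B^2$. By Cauchy--Schwarz, \eqref{eq:ratio} and \eqref{eq:mart},
\[
\E_\bt X^2\lesssim HG^2\sum_{h<M}\gamma^h\E_\theta(U_h-1)^2\lesssim\eta^2H^3B^2q^2 .
\]
Also $X$ is Lipschitz in $(\theta,\theta')$ and in the coefficient vector of $g$, with a moderate constant. Apply Lemma~\ref{l:bern} and use $B^2d\iota/K\le b^2$.
\end{proof}

The next two lemmas are deterministic. Part (d) of the first is the NPG regret inequality of \cite{agarwal}.

\begin{lem}\label{l:step}
Fix a policy $\pi$ and put $D_t=\E_{\nu^\pi}\log(\pi/\pi_t)$, so that $D_t\ge0$ and $D_0\le D$. If $\|w_t\|\le W$, then:
\begin{enumerate}
\item[(a)] $\|z_t-u_t\|_\infty\le\sigma\|w_t\|^2/W^2\le\sigma$;
\item[(b)] $\|J^{t+1}-J^t\|_\infty\le\eta H^2q_t$;
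\item[(c)] $\lambda_t^\top(J^{t+1}-J^t)\ge\eta H(\langle z_t,A_t\rangle_{\nu_t}-\sigma q_t)$;
\item[(d)] $\eta\lambda_t^\top(J(\pi)-J^t)\le H(D_t-D_{t+1})+\eta H\big(\sigma+\E_{\nu^\pi}[A_t-u_t]\big)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $l=\log(\pi_{t+1}/\pi_t)$. Pointwise, $|l|\le\eta L\|w_t\|\le1$ and $|l-\eta u_t|\le\eta^2\beta\|w_t\|^2/2$. Together with $|e^l-1-l|\le l^2$ and \eqref{eq:eta}, this gives (a). It also gives $\|z_t\|_\infty\le2LW$.

The function $z_t(s,\cdot)$ has mean zero under $\pi_t(\cdot|s)$. Lemma~\ref{l:pd}, applied to the pair $(\pi_t,\pi_{t+1})$, thus gives for any $g$
\begin{equation}\label{eq:diff}
J_g(\theta_{t+1})-J_g(\theta_t)=\eta H\langle z_t,Q_g^{\theta_{t+1}}\rangle_{\nu_t}=\eta H\langle z_t,A_g^{\theta_{t+1}}\rangle_{\nu_t}.
\end{equation}
Taking $g=g_i$ proves (b).

Now take $g=\sum_i\lambda_{t,i}g_i$, whose advantages are bounded by $H$. Applying \eqref{eq:diff} from each starting state shows that $\|V_g^{\theta_{t+1}}-V_g^{\theta_t}\|_\infty\le2\eta H^2LW\le\sigma$. The same bound then holds for the action values. Since $\langle z_t,Q_g^{\theta_t}\rangle_{\nu_t}=\langle z_t,A_t\rangle_{\nu_t}$, the first equality in \eqref{eq:diff} gives (c).

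Finally, $D_t-D_{t+1}=\E_{\nu^\pi}l\ge\eta\E_{\nu^\pi}u_t-\eta\sigma$. By Lemma~\ref{l:pd}, $H\E_{\nu^\pi}A_t=\lambda_t^\top(J(\pi)-J^t)$. This proves (d).
\end{proof}

We now come to the central step. It uses the standard potential ``time $\times$ gap $+$ distance'' \cite{bansal}; see \cite{gupta} for path lengths of Euclidean gradient methods. The difficulty here is that the error in $Y_t$ accumulates over the whole run. We bound that error by the path length, and the ascent of $f$ bounds the path length in turn.

\begin{lem}\label{l:core}
Fix a policy $\pi$. Suppose that $\|Y_0-J^0\|_\infty\le H\sigma$, and that for every $t<T$ we have $\|w_t\|\le W$ and
\begin{align}
\E_{\nu^\pi}[A_t-u_t]&\le\sigma,\tag{H1}\\
\langle z_t,A_t\rangle_{\nu_t}&\ge q_t^2-4\sigma(q_t+\sigma),\tag{H2}\\
\|(Y_{t+1}-Y_t)-(J^{t+1}-J^t)\|_\infty&\le\eta H\sigma(q_t+\sigma)/\sqrt\iota .\tag{H3}
\end{align}
Then $f(J^T)\ge f(J(\pi))-2\alpha$. If $\pi=\pi^*$, then also $\sum_{t<T}\eta\|u_t\|_{\nu_t}\le9\sqrt{D\iota}$.
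\end{lem}
\begin{proof}
Put $S=T\eta$, so that $HD/\alpha\le S\le2HD/\alpha$. Define
\[
\mathcal E=\sum_{t<T}(t+1)\eta^2q_t^2,\qquad Z=\max_{t\le T}\|Y_t-J^t\|_\infty .
\]

\emph{Step 1: the tracking error.} By Cauchy--Schwarz and $\sum_{t<T}1/(t+1)\le\iota$, we have $\sum_t\eta q_t\le\sqrt{\iota\mathcal E}$. Summing (H3) gives
\begin{equation}\label{eq:Z}
Z\le H\sigma\big(1+\sqrt{\mathcal E}+S\sigma\big).
\end{equation}

\emph{Step 2: ascent.} Lemma~\ref{l:step}(b,c), (H2) and (H3) give
\[
\lambda_t^\top(Y_{t+1}-Y_t)\ge\eta H\big(q_t^2-6\sigma(q_t+\sigma)\big),\qquad
\|Y_{t+1}-Y_t\|_\infty\le2\eta H^2(q_t+\sigma).
\]
By \eqref{eq:eta}, the quadratic term in Lemma~\ref{l:pen}(a) is at most
\[
2\eta^2H^4(q_t^2+\sigma^2)/\tau\le\eta H(q_t^2+\sigma^2)/4 .
\]
Using $6\sigma q_t\le q_t^2/4+36\sigma^2$, we obtain
\begin{equation}\label{eq:ascent}
f(Y_{t+1})-f(Y_t)\ge\eta H\big(q_t^2/2-43\sigma^2\big).
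\end{equation}

\emph{Step 3: the potential.} Let $\Delta_t=f(J(\pi))-f(Y_t)$. By concavity, $\Delta_t\le\lambda_t^\top(J(\pi)-J^t)+Z$. Lemma~\ref{l:step}(d), (H1) and \eqref{eq:ascent} then give
\begin{align*}
(t+1)\eta\Delta_{t+1}-t\eta\Delta_t&=\eta\Delta_t+(t+1)\eta(\Delta_{t+1}-\Delta_t)\\
&\le H(D_t-D_{t+1})+\eta(2H\sigma+Z)-(t+1)\eta^2H\big(q_t^2/2-43\sigma^2\big).
\end{align*}
The true gap $\Delta=f(J(\pi))-f(J^T)$ is at most $\Delta_T+Z$. Summing over $t<T$ therefore yields
\[
S\Delta+\tfrac12H\mathcal E\le HD+2SH\sigma+2SZ+43HS^2\sigma^2 .
\]
By \eqref{eq:Z} and $2S\sigma\sqrt{\mathcal E}\le\mathcal E/4+4S^2\sigma^2$, we have $2SZ\le2SH\sigma+H\mathcal E/4+6HS^2\sigma^2$. Hence
\[
S\Delta+\tfrac14H\mathcal E\le HD+4SH\sigma+49HS^2\sigma^2\le S\alpha\Big(1+\frac15+\frac{98}{400}\Big)\le2S\alpha .
\]
This proves $\Delta\le2\alpha$.

\emph{Step 4: the length.} If $\pi=\pi^*$, Lemma~\ref{l:pen}(b,c) gives $\Delta\ge-7\alpha$. So $\mathcal E\le36S\alpha/H\le72D$. By Lemma~\ref{l:step}(a),
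\[
\sum_t\eta\|u_t\|_{\nu_t}\le\sqrt{\iota\mathcal E}+S\sigma\le\sqrt{72D\iota}+\sqrt D/10\le9\sqrt{D\iota}.\qedhere
\]
\end{proof}

It remains to show that the surrogates are accurate enough.

\begin{lem}\label{l:verify}
In the setting of Theorem~\ref{thm:main}, the following holds with probability at least $1-\delta$. The hypotheses of Lemma~\ref{l:core} are satisfied by every $\pi$ such that $\nu^\pi\le\kappa m_t$ for all $t<T$.
\end{lem}
\begin{proof}
In each round, apply Lemma~\ref{l:fit} to each of the $N+1$ signals on its owner's batch. Apply Lemmas \ref{l:fit} and \ref{l:inc}(b) to the family of surrogates on the leader's batch. In the first round, Hoeffding's inequality also gives, for each $i$ and except with probability $e^{-\iota}$,
\[
|Y_{0,i}-J_i^0|\lesssim H\sqrt{\iota/K}+H\gamma^M\lesssim b .
\]
There are at most $T$ rounds, and each uses fresh data. So there are at most $6NT$ events, and by \eqref{eq:small} they all hold with probability at least $1-\delta$. Assume that they do. For small $c_\star$, we get $\|Y_0-J^0\|_\infty\le H\sigma$.

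Fix a step $t$ with anchor $\bt$, and put $\phi_i=\hat g_i-A_{g_i}^\bt$. By Lemma~\ref{l:fit}, Assumption~\ref{a:bias} and $\eb\le b^2$,
\begin{equation}\label{eq:phi}
|\phi_i|\le B,\qquad \|\phi_i\|_{m_\bt}\lesssim b .
\end{equation}
The function $\phi=\sum_i\lambda_{t,i}\phi_i$ obeys the same bounds. Let $\hat g=\sum_i\lambda_{t,i}\hat g_i$, which belongs to the family of surrogates. By Lemma~\ref{l:shape},
\[
A^{\theta_t}_{\hat g}=A_t+A_\phi^{\theta_t}.
\]

\emph{The direction.} In this paragraph $\E_\theta$ refers to the sampler for $\theta$. By Cauchy--Schwarz, $Q_\phi^{\theta_t}(x_h)^2\le H\sum_k\gamma^k\E_{\theta_t}[\phi(x_{h+k})^2\mid x_h]$. Averaging over $h$ with weights $(1-\gamma)\gamma^h$ gives
\[
\|Q_\phi^{\theta_t}\|_{m_t}^2\le\sum_{n\ge0}(n+1)\gamma^n\E_{\theta_t}\phi(x_n)^2
\lesssim MH\|\phi\|_{m_\bt}^2+B^2\gamma^M(MH+H^2)\lesssim HMb^2 .
\]
Here we used \eqref{eq:ratio} for $n<M$, the bound $|\phi|\le B$ for $n\ge M$, and then \eqref{eq:small}.

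Since $p\le1/2$, the law of the action given the state under $m_t$ is at least $\pi_t/2$. Jensen's inequality gives $\|V_\phi^{\theta_t}\|^2_{m_t}\le2\|Q_\phi^{\theta_t}\|^2_{m_t}$. Thus $\|A_\phi^{\theta_t}\|_{m_t}\lesssim\sqrt{HM}\,b$.

Combining the vectors of Assumption~\ref{a:bias} with weights $\lambda_t$ shows that $\|\Pi_{\theta_t}A_t-A_t\|_{m_t}\le b$. Since $\Pi_{\theta_t}$ is nonexpansive, Lemma~\ref{l:fit} gives
\[
\|u_t-A_t\|_{m_t}\le\|u_t-\Pi_{\theta_t}A_{\hat g}^{\theta_t}\|_{m_t}+\|A_\phi^{\theta_t}\|_{m_t}+b
\lesssim\sqrt{HM}\,b=c_\star\sigma/\sqrt\kappa .
\]
For small $c_\star$, it follows that $\|u_t-A_t\|_\nu\le\sigma$ for every distribution $\nu\le\kappa m_t$. Taking $\nu=\nu^\pi$ gives (H1). Taking $\nu=\nu_t$ and using Lemma~\ref{l:step}(a) gives $\|z_t-A_t\|_{\nu_t}\le2\sigma$. Hence $\langle z_t,A_t\rangle_{\nu_t}\ge q_t^2-2\sigma q_t$, which implies (H2).

\emph{The increments.} Use the notation of Lemma~\ref{l:inc} with $(\theta,\theta')=(\theta_t,\theta_{t+1})$. By Lemma~\ref{l:shape},
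\[
I_{\hat g_i}=J_i^{t+1}-J_i^t+I_{\phi_i}+O(H^2\gamma^M).
\]
Assumption~\ref{a:cover} at the anchor and \eqref{eq:phi} give $\|\phi_i\|_{\nu^\bt}\lesssim\sqrt\kappa\,b$. By both parts of Lemma~\ref{l:inc} and \eqref{eq:small}, the left side of (H3) is
\[
\lesssim\eta H^{3/2}\sqrt\kappa\,bq_t+\eta H^2b^2\le c_\star\eta H\sigma(q_t+\sigma)/\sqrt M .
\]
Since $M\ge\iota$, this proves (H3) for small $c_\star$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{l:verify}.

(a) Lemma~\ref{l:core} with $\pi=\pi^*$ and Lemma~\ref{l:pen}(c) give
\begin{equation}\label{eq:final}
f(J^T)\ge f^*-9\alpha=f^*-\omega\epsilon .
\end{equation}
By Lemma~\ref{l:pen}(b), $J_0(\theta_T)\ge J_0(\pi^*)-\epsilon$ and $\vio(\theta_T)\le12\alpha=\xi\epsilon/(3H)$.

(b) Now $\nu^{\pi^\circ}\le\kappa m_t$ for all $t<T$. Lemma~\ref{l:core} with $\pi=\pi^\circ$ and Lemma~\ref{l:pen}(c) give $f(J^T)\ge f^*-6\alpha$. By Lemma~\ref{l:pen}(b), this rules out $\vio(\theta_T)>0$.

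(c) Consecutive anchors are more than $1/(LM)$ apart, so $R\le1+LM\sum_t\eta\|w_t\|$. The sum is at most $T\eta W\le2WHD/\alpha$. Also $\mu\|w_t\|^2\le w_t^\top F(\theta_t)w_t=\|u_t\|_{\nu_t}^2$, so Lemma~\ref{l:core} bounds the sum by $9\sqrt{D\iota/\mu}$. Therefore
\[
R\le1+LM\min\Big\{\frac{2WHD}{\alpha},\ 9\sqrt{\frac{D\iota}{\mu}}\Big\}.
\]
The stated orders of $R$, $K$ and $T$ follow from \eqref{eq:par} and $\alpha=\xi\epsilon/(36H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Here $m_t=\nu_t$, and $\|w_t\|\le W$ because $\|\lambda_t\|_1\le1$. Apply Lemmas \ref{l:fit} and \ref{l:inc}(b) to each signal in each round, and apply Hoeffding's inequality to $Y_0$. These are at most $6NT$ events, so all hold with probability at least $1-\delta$. As in Lemma~\ref{l:verify}, but with no surrogate error, they give (H3) and $\|Y_0-J^0\|_\infty\le H\sigma$.

At $\theta_t$ we have $\|w_{g_i}\|\le\|A^{\theta_t}_{g_i}\|_{\nu_t}/\sqrt\mu\le W$, so $\Pi_{\theta_t}A_{g_i}^{\theta_t}=w_{g_i}^\top\psi_{\theta_t}$. Let $u^\circ=\sum_i\lambda_{t,i}w_{g_i}^\top\psi_{\theta_t}$. This is the orthogonal projection of $A_t$ onto the span of the coordinates of $\psi_{\theta_t}$. Lemma~\ref{l:fit} gives $\|u_t-u^\circ\|_{\nu_t}\lesssim b$. Hence, for small $c_\star$,
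\[
\|u_t-u^\circ\|_\infty\le\frac{L}{\sqrt\mu}\|u_t-u^\circ\|_{\nu_t}\le\frac\sigma2 .
\]
The vector $\lambda_t/\omega$ has the form $(1,l)$ with $l\ge0$ and $\|l\|_1\le1/(2\omega)=2H/\xi$. So $\E_{\nu^{\pi^*}}|A_t-u^\circ|\le\omega\sqrt{\epsilon_{\rm tr}}\le\sigma/2$. This proves (H1) for $\pi^*$.

For (H2), first note that
\[
\langle u_t,A_t\rangle_{\nu_t}=\langle u_t,u^\circ\rangle_{\nu_t}\ge\|u_t\|_{\nu_t}^2-\sigma\|u_t\|_{\nu_t}.
\]
By Lemma~\ref{l:step}(a) and $|A_t|\le H$,
\[
|\langle z_t-u_t,A_t\rangle_{\nu_t}|\le\sigma H\|w_t\|/W=\sigma\sqrt\mu\,\|w_t\|\le\sigma\|u_t\|_{\nu_t}.
\]
The same part of that lemma gives $\|u_t\|_{\nu_t}\le q_t+\sigma$ and $\|u_t\|_{\nu_t}^2\ge q_t^2-2\sigma q_t$. Therefore $\langle z_t,A_t\rangle_{\nu_t}\ge q_t^2-4\sigma q_t-2\sigma^2$, which implies (H2).

Lemma~\ref{l:core} now applies with $\pi=\pi^*$. Parts (a) and (c) of the previous proof give the accuracy claim and $R=\tO(LH\mu^{-1/2})$. Since $K=\tO(dL^4H^8\mu^{-2}\xi^{-2}\epsilon^{-2})$, the bound on the number $2KR$ of trajectories follows.
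\end{proof}

\end{document}
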